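# Ternary Schemes of Rank O(n^2.2612) for General n×n Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact $n\times n$ matrix multiplication over any ring, commutative or not, is shown to have schemes of rank $O(n^{2.2612})$ in which every coefficient is $-1$, $0$ or $1$. Ternary schemes found by computer search give exponents near 2.8, and the best known bound with unrestricted coefficients is $9/4$. For $n\times m$ by $m\times n$ products with $m\le n^{0.422}$, ternary schemes reach rank $n^{2+o(1)}$, which is optimal in the exponent. For sufficiently large batches of independent products, they come arbitrarily close to the exponent of integer schemes. The proofs rest on a local–global principle: the asymptotic ternary rank of an integer tensor is the supremum of its asymptotic ranks with coefficients in the $p$-adic integers and in the real interval $[-1,1]$. All results are asymptotic, and the schemes are very large.

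## 1 Introduction

A matrix multiplication scheme is *ternary* if its coefficients lie in $\mathbb Z_T=\{-1,0,1\}$. Such a scheme works over every ring, and its linear forms remain signed sums at every depth of recursion. By contrast, a coefficient 2 becomes $2^k$ after $k$ levels. Strassen's scheme is ternary [1]. So is Perminov's rank-23 scheme for 3×3 matrices with 58 additions [2], a count since lowered to 55 [3, 4]. The search behind that scheme never leaves $\mathbb Z_T$ [5], which raises the question of how much the restriction costs.

The evidence so far comes from small formats. Of the 680 schemes tracked in [6], 276 are ternary, and the best resulting exponents are near 2.8. Some record schemes are not even equivalent to integer ones [7]. With unrestricted coefficients, the Coppersmith–Winograd method [8] led to the exponent 2.371339 [9]. It also gave rank $n^{2+o(1)}$ for inner dimension up to $n^{0.321334}$ [10]. OpenAI recently proved the bound $9/4$ [11], and Pass made the proof constructive [12]. Amanov, van den Berg and Zuiddam treat all fields and inner dimension up to $n^{1/2}$ [13], and Li notes that the bound $9/4$ extends to integer coefficients [14]. These results do not restrict the size of the coefficients, and no comparable bound appears to be known for ternary schemes.

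This work constructs ternary schemes of rank $O(n^{2.2612})$ (Theorem 2), and of rank $n^{2+o(1)}$ for inner dimension up to $n^{0.422}$ (Theorem 3). It also shows that the restriction costs nothing in the exponent for sufficiently large batches, compared with integer schemes (Theorem 4). The starting point is that $-1$, $0$ and $1$ are exactly the rational numbers of size at most one in the real and in every $p$-adic absolute value. Theorem 1 shows that, asymptotically, these conditions may be met one at a time, by unrelated schemes.

The closest earlier result to Theorem 1 is due to Sheshadri [15], who expresses asymptotic rank over a ring through valuation rings. The set $\mathbb Z_T$ is not a ring, and the real condition needs a different argument. For Boolean matrices, a related comparison of rank with signed sums of rectangles is due to Hambardzumyan, Lovett and Shirley [16]. The construction in Section 3 uses the degenerations of [11, 12]. The contribution there is to arrange them so that their coefficients are small enough for Theorem 1.

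## 2 Methodology

### 2.1 Matrix Multiplication Schemes

A tensor is a trilinear form in three fixed groups of variables, called *legs*. Tensors that differ by renaming variables within legs are identified. A scheme of rank $r$ for $T$ is an identity

$$T=\sum_{l=1}^r u_l\otimes v_l\otimes w_l .$$

The matrices with columns $u_l$, $v_l$, $w_l$ are denoted $U$, $V$, $W$. Three families of tensors are used:

$$I_r=\sum_{i=1}^r x_iy_iz_i,\qquad P_{a,b}=\sum_{i=0}^{a-1}\sum_{j=0}^{b-1}x_iy_jz_{i+j},\qquad M(n_1,n_2,n_3)=\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}\sum_{k=1}^{n_3}x_{jk}y_{ki}z_{ij}.$$

The tensor $I_r\otimes T$ consists of $r$ independent copies of $T$. The tensor $P_{a,b}$ is polynomial multiplication, and $\bar P_{a,b}$ denotes it with the second and third legs exchanged. The tensor $M(n_1,n_2,n_3)$ is the product of an $n_2\times n_3$ and an $n_3\times n_1$ matrix. An integer scheme for it is valid over every ring.

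Write $M_n=M(n,n,n)$. Write $E^i_q$ for the case where $n_i=q$ and the other two parameters are 1. Thus $E^i_q\otimes T$ consists of $q$ copies of $T$ sharing leg $i$. The parameters $n_i$ multiply under tensor products.

Let $\Omega\supseteq\mathbb Z_T$ be a multiplicatively closed subset of a field of characteristic zero. For a nonzero integer tensor $T$, let $R_\Omega(T)$ be the least rank of a scheme with coefficients in $\Omega$. This number is finite and submultiplicative, so the asymptotic rank

$$\tilde R_\Omega(T)=\lim_{k\to\infty}R_\Omega(T^{\otimes k})^{1/k}=\inf_k R_\Omega(T^{\otimes k})^{1/k}$$

exists. All logarithms are binary, and $\omega_\Omega=\log\tilde R_\Omega(M_2)$. Setting variables to zero creates no new coefficients. Padding therefore gives $\tilde R_\Omega(M_n)=n^{\omega_\Omega}$ and $R_\Omega(M_n)=n^{\omega_\Omega+o(1)}$.

### 2.2 Local–Global Principle

A *box* is a tensor $u\otimes v\otimes w$ whose vectors have entries in $\{0,1\}$. The first lemma moves the coefficients of a scheme into scalar weights. This grouping argument is also used in [15].

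**Lemma 1.** *If $R>\tilde R_\Omega(T)$, then for all large $k$ the tensor $T^{\otimes k}$ is a linear combination of at most $R^k$ boxes with weights in $\Omega$.*

*Proof.* Choose a scheme over $\Omega$ for some $T^{\otimes k_0}$ of rank $R_0^{k_0}$, with $R_0<R$. Write $k=qk_0+e$ with $0\le e<k_0$. The product of $q$ copies of this scheme and $e$ copies of a fixed ternary scheme for $T$ has rank $O(R_0^k)$.

Each coefficient is a product of at most $k$ numbers from a fixed set of some size $s$. The coefficients therefore take at most $(k+1)^s$ values. Splitting every vector into its level sets gives $O((k+1)^{3s}R_0^k)$ weighted boxes. ∎

For a prime $p$, let $\mathcal O_p$ be the ring of $p$-adic integers. Put $\mathcal O_\infty=[-1,1]\subset\mathbb R$.

**Theorem 1.** *Every nonzero integer tensor $T$ satisfies*

$$\tilde R_{\mathbb Z_T}(T)=\max\{\tilde R_{\mathbb Z}(T),\ \tilde R_{[-1,1]}(T)\}=\sup_{p\le\infty}\tilde R_{\mathcal O_p}(T).$$

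*Proof.* Inclusions between the coefficient sets give "$\ge$" in both places. The reverse inequalities are proved separately.

**Primes.** This part is of the same kind as the results of [15]. Let $R>\sup_{p<\infty}\tilde R_{\mathcal O_p}(T)$. Once the boxes in Lemma 1 are fixed, the weights solve a linear system with integer data. By the Smith normal form, a solution in $\mathcal O_p$ yields a rational solution with denominators prime to $p$. So for each $p$ and all large $k$ there is a positive integer $D_{p,k}$, prime to $p$, with

$$R_{\mathbb Z}(D_{p,k}\,T^{\otimes k})\le R^k .$$

Fix one such integer $D=D_{2,k_0}$, and let $k$ be a large multiple of $k_0$. Then also $R_{\mathbb Z}(D^{k/k_0}T^{\otimes k})\le R^k$. The number $D^{k/k_0}$ and the numbers $D_{p,k}$ for $p\mid D$ have greatest common divisor 1. An integer combination of the corresponding schemes gives $R_{\mathbb Z}(T^{\otimes k})\le(D+1)R^k$. Hence $\tilde R_{\mathbb Z}(T)\le R$.

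**Real interval.** Now let $R$ exceed both $\tilde R_{\mathbb Z}(T)$ and $\tilde R_{[-1,1]}(T)$. Fix a large $k$ and put $S=T^{\otimes k}$. Lemma 1 gives two expansions, each with at most $R^k$ boxes:

$$S=\sum_j\theta_jB_j=\sum_j\eta_jB'_j,\qquad \theta_j\in[-1,1],\quad \eta_j\in\mathbb Z .$$

The admissible vectors $(\theta_j)$ form a nonempty rational polytope, so the $\theta_j$ can be taken rational. Let $D$ now be their common denominator, and put $\Lambda=D\max_j|\eta_j|$.

Any integer $\lambda$ with $|\lambda|\le\Lambda$ can be written as $qD+e$, with integers $q,e$ satisfying $|qD|\le|\lambda|$ and $|e|<D$. Use the first expansion for $qD$ and the second for $e$:

$$\lambda S=\sum_j(qD\theta_j)B_j+\sum_j(e\eta_j)B'_j. \tag{1}$$

Every weight in (1) is again an integer of absolute value at most $\Lambda$.

If $S^{\otimes t}=\sum_i\lambda_iB''_i$ with such weights, then $S^{\otimes(t+1)}=\sum_iB''_i\otimes(\lambda_iS)$, and (1) applies to each term. By induction, $S^{\otimes t}$ is a combination of at most $(2R^k)^t$ boxes with integer weights bounded by $\Lambda$. Replace a box of weight $\lambda$ by $|\lambda|$ signed copies. This gives

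$$R_{\mathbb Z_T}(S^{\otimes t})\le\Lambda\,(2R^k)^t .$$

Since $\Lambda$ does not depend on $t$, it follows that $\tilde R_{\mathbb Z_T}(T)\le2^{1/k}R$. Let $k\to\infty$. ∎

### 2.3 Norm-Bounded Reductions

For $\ell\in\{2,3\}$, let $A_\ell\subset\mathbb C$ be the ring generated by $1/\ell$ and the roots of unity of $\ell$-power order. The construction is carried out over both rings. The ring $A_2$ serves the real interval and the odd primes, and $A_3$ serves the prime 2.

A *degeneration* from $S$ to $T$ is a triple of matrices $X,Y,Z$ over $A_\ell[\varepsilon,\varepsilon^{-1}]$ such that $(X\otimes Y\otimes Z)S$ is a polynomial in $\varepsilon$ with constant term $T$. Each row belongs to a variable of $T$ and lists its coefficients in the expressions substituted for the variables of $S$. The *norm* of the degeneration is

$$\max_{|\varepsilon|=1}\|X\|^2\cdot\max_{|\varepsilon|=1}\|Y\|^2\cdot\max_{|\varepsilon|=1}\|Z\|^2,$$

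where $\|\cdot\|$ is the Euclidean operator norm. For a matrix with pairwise orthogonal rows, this operator norm is the largest row length.

Setting variables to zero has norm at most 1. Norm bounds multiply under tensor products. They also multiply under composition, in which $\varepsilon$ is replaced by a high power of itself in the first degeneration.

A *reduction*

$$S\xrightarrow{\ g,\ \nu\ }T$$

consists, for each $\ell\in\{2,3\}$, of positive integers $J,K$ with $J\le gK$ and a degeneration from $I_J\otimes S$ to $I_K\otimes T$. For $\ell=2$, its norm must be at most $\nu$. No norm condition is imposed for $\ell=3$.

Both parameters multiply under tensor products. They multiply under composition as well, through the chain $I_{JJ'}\otimes S$, $I_{KJ'}\otimes T$, $I_{KK'}\otimes T'$. Two basic reductions are

$$I_1\xrightarrow{\ q,\ q\ }E^i_q,\qquad I_1\xrightarrow{\ 3(a+b),\ 3(a+b)\ }P_{a,b}. \tag{2}$$

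The first identifies the $q$ variables on leg $i$ of $I_q$. For the second, let $L$ be the least power of $\ell$ with $L\ge a+b$, and let $\zeta$ be a primitive $L$-th root of unity. Then

$$P_{a,b}=\frac1L\sum_{r=0}^{L-1}\Big(\sum_i\zeta^{ri}x_i\Big)\Big(\sum_j\zeta^{rj}y_j\Big)\Big(\sum_k\zeta^{-rk}z_k\Big).$$

The three matrices have orthogonal rows, so the norm is $L^3/L^2=L<3(a+b)$.

**Lemma 2.** *If $T=M(n_1,n_2,n_3)$ and $I_1\xrightarrow{g,\ \nu}T$, then*

$$\tilde R_{\mathbb Z_T}(T)\le\max\Big\{\lceil g\rceil,\ \sqrt{\nu/(n_1n_2)}\Big\}.$$

*Proof.* Replace $g$ by $\lceil g\rceil$, and call the right side $R$. By Theorem 1, it suffices to prove $\tilde R_{\mathcal O_p}(T)\le R$ for every $p\le\infty$.

**Exact schemes.** This step follows Schönhage [17] and Bini [18], keeping track of norms for $\ell=2$. There is a degeneration from $I_{gK}$ to $I_K\otimes T$. Applying it $k$ times takes $I_{g^kK}$ to $I_K\otimes T^{\otimes k}$, with norm at most $\nu^k$. Keep one copy of $T^{\otimes k}$, take the $j$-th tensor power, and put $N=kj$.

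For fixed $k$, the resulting polynomial in $\varepsilon$ has degree $O(j)$. Let $L$ be the least power of $\ell$ above this degree, and choose $j$ so large that $L\le2^j$. Averaging over the $L$-th roots of unity gives an exact scheme for $T^{\otimes N}$ over $A_\ell$, of rank $r=LK^jg^N$.

Each of $U,V,W$ is a concatenation of $L$ matrices, and one of the three is divided by $L$. Thus $\|U\|^2\|V\|^2\|W\|^2\le L\nu^N$. Letting $k\to\infty$ gives a sequence of schemes with

$$r\le g^N2^{o(N)},\qquad \|U\|\,\|V\|\,\|W\|\le\nu^{N/2}2^{o(N)}\quad\text{(the latter for }\ell=2). \tag{3}$$

**Primes.** By (3), $\tilde R_{A_\ell}(T)\le g$. The finitely many weights of an expansion from Lemma 1 lie in some ring $\mathbb Z[1/\ell][\zeta]$. This ring is free over $\mathbb Z[1/\ell]$, with a basis containing 1. The boxes and $T$ have integer entries, so every weight may be replaced by its coordinate at 1. Hence $\tilde R_{\mathbb Z[1/\ell]}(T)\le g$. For each prime $p$, the ring $\mathcal O_p$ contains $\mathbb Z[1/2]$ or $\mathbb Z[1/3]$.

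**Real interval.** Take $\ell=2$ and put $N_i=n_i^N$. View $u_l,v_l,w_l$ as matrices of sizes $N_2\times N_3$, $N_3\times N_1$ and $N_1\times N_2$. Write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. The Cauchy–Schwarz inequality gives

$$\sum_l|u_l||v_l||w_l|\le|U|\,|V|\,\|W\|\le N_3\sqrt{N_1N_2}\;\|U\|\,\|V\|\,\|W\|. \tag{4}$$

The entries are now spread out by a randomized Fourier transform, in the manner of Ailon and Chazelle [19]. Let $H_i$ be the unitary Fourier matrix of order $N_i$, multiplied on the right by a diagonal matrix of independent random signs. The substitution

$$(u_l,v_l,w_l)\mapsto(H_2u_lH_3^*,\ H_3v_lH_1^*,\ H_1w_lH_2^*)$$

preserves the matrix multiplication tensor.

Hoeffding's inequality, applied to real and imaginary parts, gives $|\sum_i\pm\xi_i|\le\tau|\xi|$ except with probability $4e^{-\tau^2/2}$. Apply this to every entry of $H_2u_l$. Each row of that matrix then has length at most $\tau|u_l|/\sqrt{N_2}$. A second application, conditional on $H_2$, bounds every entry of $H_2u_lH_3^*$ by $\tau^2|u_l|/\sqrt{N_2N_3}$. The other two legs are treated in the same way. There are $2^{O(N)}$ events in total, so some choice of signs satisfies all these bounds with $\tau^2=O(N)$.

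Let $h_l$ be the product of the largest entry moduli of the three new factors of term $l$. By (3) and (4),

$$\sum_lh_l\le\frac{\tau^6\,\|U\|\,\|V\|\,\|W\|}{\sqrt{N_1N_2}}\le R^N2^{o(N)}.$$

Divide each nonzero term into $\lceil h_l\rceil$ equal terms. After rescaling the three factors, all coefficients have modulus at most 1. The real part of each term is a sum of four real terms with coefficients in $[-1,1]$. Therefore

$$R_{[-1,1]}(T^{\otimes N})\le4\Big(r+\sum_lh_l\Big)\le R^N2^{o(N)}. \qquad∎$$

## 3 Construction Algorithm

The construction starts from long polynomial products, which are cheap by (2). Each round shortens the polynomials and sets aside one matrix multiplication tensor. The lengths shrink by a factor close to

$$\rho=\frac{1+\sqrt{33}}4=1.68614\ldots,\qquad 2\rho^2=\rho+4 .$$

Algorithm 1 gives the outline. Its input is a *plan*, defined in Phase 3, which fixes how many blocks of each kind are kept.

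```
Algorithm 1: Reduction loop for ternary schemes
Input:  a plan and a depth d.
Output: a reduction from I_1 to a matrix multiplication tensor.

build the polynomial products and an auxiliary matrix product by (2)
repeat d times:
    for each of the six orderings of the legs:
        split pairs of polynomial products into four blocks   // Phase 1
        separate the resulting blocks                         // Phase 2
    restore the auxiliary product, set the surplus aside,     // Phase 3
        and exchange the two polynomial lengths
return the product of the tensors set aside
```

**Phase 1 (split two products into four):** the existence of the following degeneration is the four-for-two case of Pass's packing [12, Theorem 3.1], which extends [11, Lemma 4.2]. The version here is chosen to have short orthogonal rows.

**Lemma 3.** *Let $a=2e+1$ and $b\ge2c+e$, with integers $e\ge0$ and $c\ge1$. For each $\ell$, the tensor $E^1_2\otimes P_{a,b}$ degenerates to a sum of four blocks that share the first leg and have disjoint variables on the other legs. The first matrix is the identity. Up to renaming on legs 2 and 3, blocks 1, 2, 3 are $P_{a,c}$ and block 4 is $\bar P_{a,c}$.*

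*For $\ell=2$ and $|\varepsilon|=1$, each of the other two matrices has pairwise orthogonal rows. The rows of block 3 on leg 2 and of block 4 on leg 3 have squared length 2. All other rows have length at most 1.*

*Proof.* By setting variables to zero, assume $b=2c+e$. Write the two copies as

$$\sum_{i=0}^{2e}x_i\Bigg(\sum_{0\le j<2c+e}y'_jz'_{i+j}+\sum_{c+e\le j<3c+2e}y''_jz''_{i+j}\Bigg).$$

Put $\theta=1/2$ for $\ell=2$ and $\theta=1$ for $\ell=3$. Make the following substitutions. Superscripts are block numbers, and a dash marks a variable that does not exist.

| range of $j$ | $y'_j$ | $y''_j$ |
|---|---|---|
| $[0,\ c)$ | $y^1_j$ | – |
| $[c,\ c+e)$ | $y^4_j$ | – |
| $[c+e,\ 2c+e)$ | $\theta y^4_j+y^3_j$ | $(1-\theta)y^4_j-y^3_j$ |
| $[2c+e,\ 2c+2e)$ | – | $y^4_j$ |
| $[2c+2e,\ 3c+2e)$ | – | $y^2_j$ |

| range of $k$ | $z'_k$ | $z''_k$ |
|---|---|---|
| $[0,\ c+e)$ | $z^1_k$ | – |
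| $[c+e,\ c+2e)$ | $z^1_k$ | $-z^3_k$ |
| $[c+2e,\ 2c+2e)$ | $z^4_k+\theta z^3_k$ | $z^4_k-(1-\theta)z^3_k$ |
| $[2c+2e,\ 2c+3e)$ | $z^3_k$ | $z^2_k$ |
| $[2c+3e,\ 3c+4e)$ | – | $z^2_k$ |

With $k=i+j$, the resulting coefficients are as follows.

- The coefficient of $x_iy^1_j$ is $z^1_k$, because $k<c+2e$.
- The coefficient of $x_iy^2_j$ is $z^2_k$, because $k\ge2c+2e$.
- The coefficient of $x_iy^3_j$ is $z'_k-z''_k$, with $c+e\le k<2c+3e$. It equals $z^3_k$ plus a combination of $z^1_k$ and $z^2_k$.
- The coefficient of $x_iy^4_j$ is $z'_k$, $z''_k$ or $\theta z'_k+(1-\theta)z''_k$. In each case it contains $z^4_k$ with coefficient 1 when $c+2e\le k<2c+2e$. Its other terms belong to blocks 1, 2, 3.

Multiply $y^3,z^3,y^4,z^4$ by $\varepsilon,\varepsilon^{-1},\varepsilon^2,\varepsilon^{-2}$, respectively. Terms within a block are unchanged, and every term between different blocks receives a positive power of $\varepsilon$.

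Blocks 1, 2, 3 are copies of $P_{a,c}$ with shifted indices. Block 4 is $\sum x_iy^4_{k-i}z^4_k$ over all $0\le i\le2e$ and $c+2e\le k<2c+2e$, since $k-i$ always lies in $[c,2c+2e)$. Reversing the indices of $y^4$ and $z^4$ gives $\bar P_{a,c}$.

Finally, let $\theta=1/2$. Rows with different subscripts have disjoint supports. Up to factors of modulus 1, two rows with the same subscript on leg 2 are $(1,-1)$ and $(\frac12,\frac12)$. On leg 3 they are either $(1,1)$ and $(\frac12,-\frac12)$, or two orthogonal signed unit vectors. Every remaining row is a unit vector. ∎

**Phase 2 (separate the blocks):** blocks that share a leg cannot be renamed independently on that leg. The substitution below removes this obstacle. It is the Fourier separation of [11], with a norm bound added.

**Lemma 4.** *Let $S=S_1+\dots+S_G$, where the summands share the first leg and have disjoint variables on the other legs. If each $S_h$ equals $T$ up to renaming variables, then $S\xrightarrow{9,\ 9G}E^1_G\otimes T$.*

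*Proof.* Let $L<9G$ be the least power of $\ell$ with $L\ge3G$, and let $\zeta$ be a primitive $L$-th root of unity. Take $L$ copies of $S$, indexed by $r$ modulo $L$. Introduce $G$ new variables for each variable of $S$. In copy $r$, substitute for each first-leg variable $x$ and all variables $y,z$ of $S_h$:

$$x\mapsto\frac1L\sum_{f=1}^G\zeta^{2rf}\varepsilon^{f^2}x_f,\qquad y\mapsto\sum_{u=1}^G\zeta^{r(u-h)}\varepsilon^{hu-h^2}y_u,\qquad z\mapsto\sum_{v=1}^G\zeta^{-r(v+h)}\varepsilon^{-hv}z_v .$$

Since $|2(f-h)+u-v|<L$, summation over $r$ keeps exactly the terms with $u-v=2(h-f)$. Their exponent of $\varepsilon$ is

$$f^2-h^2+h(u-v)=(f-h)^2 .$$

The constant term therefore has $f=h$ and $u=v$. It is the sum of the tensors $E^1_G\otimes S_h$ on disjoint sets of variables, which is $I_G\otimes E^1_G\otimes T$.

Orthogonality of characters shows that each of the three matrices has orthogonal rows. Their squared lengths are $1/L$, $L$ and $L$, so the norm is $L$. ∎

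The first two phases combine into one step. For positive integers $m,m'$, put

$$k=3m+m',\qquad \Phi=\frac{k!}{(m!)^3\,m'!},\qquad G=\binom{k}{m'}. \tag{5}$$

**Lemma 5.** *For $a,b,c$ as in Lemma 3,*

$$E^1_{2^k}\otimes P_{a,b}^{\otimes k}\ \xrightarrow{\ 9,\ \ 9G\,2^{m+m'}\ }\ E^1_\Phi\otimes P_{a,c}^{\otimes3m}\otimes\bar P_{a,c}^{\otimes m'} .$$

*Proof.* Take the $k$-th tensor power of Lemma 3. Each variable on legs 2 and 3 carries a word in $\{1,2,3,4\}^k$. Keep those whose word contains each of 1, 2, 3 exactly $m$ times. For $\ell=2$, the remaining rows are orthogonal, with squared lengths at most $2^m$ on leg 2 and $2^{m'}$ on leg 3. The norm is thus at most $2^{m+m'}$.

The result is a sum of $\Phi$ blocks sharing the first leg. Group them by the positions of the letter 4. There are $G$ groups, and blocks in one group differ only by renaming on legs 2 and 3. After reordering its tensor factors, each group is

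$$E^1_{\Phi/G}\otimes P_{a,c}^{\otimes3m}\otimes\bar P_{a,c}^{\otimes m'}.$$

Apply Lemma 4 to the $G$ groups. ∎

**Phase 3 (exchange the lengths and repeat):** as in [12], the next round shortens the other polynomial. For an ordering $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ of the legs, let $P^\sigma_{a,b}$ have the variables $x,y,z$ of $P_{a,b}$ on legs $\sigma_1,\sigma_2,\sigma_3$. Applied to $P^\sigma_{a,b}$, Lemma 5 produces $3m$ factors $P^{(\sigma_2,\sigma_1,\sigma_3)}_{c,a}$ and $m'$ factors $P^{(\sigma_3,\sigma_1,\sigma_2)}_{c,a}$.

A *plan* assigns positive integers $m_\sigma,m'_\sigma$ to the six orderings so that the number of factors of each ordering is preserved. With $k_\sigma,\Phi_\sigma,G_\sigma$ given by (5), this condition is

$$k_{(i,j,h)}=3m_{(j,i,h)}+m'_{(j,h,i)}\qquad\text{for every ordering }(i,j,h). \tag{6}$$

For a plan, define

$$k=\sum_\sigma k_\sigma,\qquad F_i=\Big\lfloor\prod_{\sigma:\ \sigma_1=i}\frac{\Phi_\sigma}{2^{k_\sigma}}\Big\rfloor,\qquad \Gamma=\prod_\sigma G_\sigma\,2^{m_\sigma+m'_\sigma}.$$

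The numbers $F_i$ are the matrix dimensions gained in one round, and $\Gamma$ measures the growth of the norm.

**Lemma 6.** *If a plan satisfies $F_1,F_2,F_3\ge1$ and*

$$\Gamma\le\rho^kF_1F_2, \tag{7}$$

*then $\tilde R_{\mathbb Z_T}(M(F_1,F_2,F_3))\le9^6\rho^k$.*

*Proof.* Put $s_0=s_1=1$. Let $s_{t+1}$ be the least odd integer that is at least $2s_{t-1}+(s_t-1)/2$. Then

$$s_{t+1}+1\le2(s_{t-1}+1)+(s_t+1)/2,$$

so $s_t+1\le2\rho^t$ by induction. Define

$$T=M(F_1,F_2,F_3),\qquad C=\bigotimes_\sigma E^{\sigma_1}_{2^{k_\sigma}},\qquad Q_t=\bigotimes_\sigma\big(P^\sigma_{s_t,s_{t+1}}\big)^{\otimes k_\sigma}.$$

For $t\ge1$, apply Lemma 5 to all six orderings with $(c,a,b)=(s_{t-1},s_t,s_{t+1})$. By (6), the resulting polynomial factors form $Q_{t-1}$. The remaining factor is $\bigotimes_\sigma E^{\sigma_1}_{\Phi_\sigma}$, which gives $C\otimes T$ after some variables are set to zero. Hence

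$$C\otimes Q_t\xrightarrow{\ 9^6,\ 9^6\Gamma\ }C\otimes Q_{t-1}\otimes T. \tag{8}$$

Since $3(s_d+s_{d+1})\le18\rho^d$, formula (2) gives a reduction from $I_1$ to $C\otimes Q_d$ with both parameters equal to $(36\rho^d)^k$. Follow it by (8) for $t=d,\dots,1$. Then remove $C\otimes Q_0$ by keeping only the variables of one of its monomials. The result is

$$I_1\xrightarrow{\ g,\ g\Gamma^d\ }T^{\otimes d},\qquad g=36^k(9^6\rho^k)^d .$$

By (7), $g\Gamma^d/(F_1F_2)^d\le g\rho^{kd}\le g^2$. Lemma 2 gives $\tilde R_{\mathbb Z_T}(T)^d\le\lceil g\rceil$. Take $d$-th roots and let $d\to\infty$. ∎

## 4 Constructed Ternary Schemes

The main result comes from the plan that treats all four blocks and all six orderings equally. The numerical values used in this section are collected in Appendix A.

**Theorem 2.** *The ternary exponent satisfies*

$$\omega_{\mathbb Z_T}\le3\log_2\frac{1+\sqrt{33}}4<2.2612 .$$

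*In particular, $n\times n$ matrix multiplication has ternary schemes of rank $O(n^{2.2612})$.*

*Proof.* Take $m_\sigma=m'_\sigma=t$ for all $\sigma$. Condition (6) holds and $k=24t$. Stirling's formula gives $\Phi_\sigma=2^{8t-o(t)}$. The three numbers $F_i$ therefore have a common value $F=2^{8t-o(t)}$.

Since $\binom{4t}{t}\le(256/27)^t$,

$$\Gamma\le(1024/27)^{6t},\qquad \rho^kF^2=\big(\rho^4\,2^{8/3}\big)^{6t-o(t)}.$$

Here $1024/27<38$ and $\rho^4\,2^{8/3}>8\cdot6$. So (7) holds for large $t$, and Lemma 6 gives $F^{\omega_{\mathbb Z_T}}\le9^6\rho^{24t}$. Take logarithms and let $t\to\infty$. ∎

A different plan preserves the dimension of the output leg, up to lower-order factors. It determines the ternary exponent exactly for a range of rectangular formats.

**Theorem 3.** *For $1\le m\le n^{0.422}$, the least rank of a ternary scheme for multiplying an $n\times m$ matrix by an $m\times n$ matrix is $n^{2+o(1)}$.*

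*Proof.* The $n^2$ outputs are linearly independent, so the rank is at least $n^2$.

For the upper bound, put $\beta=1+\rho$, $t'=\lfloor\beta t\rfloor$ and $t''=\lfloor\beta^2t\rfloor$. Choose the plan by the position of leg 3. Each row below applies to two orderings.

| ordering | $m_\sigma$ | $m'_\sigma$ | $k_\sigma$ | right side of (6) |
|---|---|---|---|---|
| $\sigma_1=3$ | $3t+t'$ | $3t+t'$ | $12t+4t'$ | $3\cdot4t+4t'$ |
| $\sigma_2=3$ | $4t$ | $4t'$ | $12t+4t'$ | $3(3t+t')+(3t+t')$ |
| $\sigma_3=3$ | $4t''$ | $4t'$ | $12t''+4t'$ | $3\cdot4t''+4t'$ |

The last two columns agree, so (6) holds. The equation for $\rho$ gives $3+\beta=2\rho^2$ and $3\beta+1=2\rho\beta$. By Stirling's formula, the following quantities, divided by $4t$, have these limits as $t\to\infty$.

| ordering | $k_\sigma$ | $m_\sigma+m'_\sigma$ | $\log(\Phi_\sigma/2^{k_\sigma})$ |
|---|---|---|---|
| $\sigma_1=3$ | $2\rho^2$ | $\rho^2$ | $2\rho^2$ |
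| $\sigma_2=3$ | $2\rho^2$ | $1+\beta$ | $4\rho^2\log\rho-\beta\log\beta$ |
| $\sigma_3=3$ | $2\rho\beta^2$ | $\beta^2+\beta$ | $2\rho\beta^2\log\rho+\beta\log\beta$ |

The column for $k_\sigma$ sums to $\kappa=4\rho^2+2\rho\beta^2=18+\frac{21}2\rho$. The column for $m_\sigma+m'_\sigma$ sums to $8+5\rho<\kappa/2$.

The equal numbers $F_1$ and $F_2$ each use one ordering from the second row and one from the third. The number $F_3$ uses both orderings from the first row. Hence

$$\frac{k}{4t}\to2\kappa,\qquad \frac{\log F_1}{4t}\to\kappa\log\rho,\qquad \frac{\log F_3}{4t}\to4\rho^2 .$$

Since $G_\sigma\le2^{k_\sigma}$, the quotient $(\log\Gamma)/4t$ is eventually below $3\kappa$. The quotient $\log(\rho^kF_1F_2)/4t$ tends to $4\kappa\log\rho>3\kappa$. Thus (7) holds for large $t$, and Lemma 6 gives

$$\tilde R_{\mathbb Z_T}(M(F_1,F_1,F_3))\le9^6\rho^k=F_1^{2+o(1)},\qquad \frac{\log F_3}{\log F_1}\to\frac{4\rho^2}{\kappa\log\rho}>0.422 .$$

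Given $\delta>0$, fix $t$ so that this asymptotic rank is below $F_1^{2+\delta}$ and $F_3\ge F_1^{0.422}$. For the least $j$ with $F_1^j\ge n$, the $j$-th tensor power contains $M(n,n,m)$. Its ternary rank is $O(n^{2+\delta})$. ∎

The last result does not use Section 3. It applies to the true value of $\omega_{\mathbb Z}$, whatever that value is.

**Theorem 4.** *For every $\delta>0$ there is a constant $b$ such that, for all large $n$ and all $K\ge n^b$,*

$$K(n^{\omega_{\mathbb Z}}-1)\le R_{\mathbb Z}(I_K\otimes M_n)\le R_{\mathbb Z_T}(I_K\otimes M_n)\le Kn^{\omega_{\mathbb Z}+\delta}.$$

*Proof.* Put $g=\lceil R_{\mathbb Z}(I_K\otimes M_n)/K\rceil$. Repeated application, as in Lemma 2, gives $R_{\mathbb Z}(M_n^{\otimes k})\le g^kK$. Hence $g\ge n^{\omega_{\mathbb Z}}$, which proves the first inequality. The second is immediate.

For the third, fix an integer scheme for some $M_q$, with $q\ge2$, of rank $r<q^{\omega_{\mathbb Z}+\delta/2}$. Let the integer $H\ge2$ bound the absolute values of its coefficients, and put $L=H^{3j}$. Its $j$-th power, with every vector divided by $H^j$, is a scheme for $L^{-1}M_{q^j}$ with coefficients in $[-1,1]$.

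The missing scalar $L$ is supplied by the batch. By Behrend's theorem [20], there is a set $\mathcal B$ of $K_0=L\,2^{-O(\sqrt{\log L})}$ integers in $[1,L/2]$ with no nontrivial three-term arithmetic progression. Such sets were brought into matrix multiplication in [8]. For a primitive $L$-th root of unity $\zeta$,

$$\sum_{h=0}^{L-1}\Big(\sum_{s\in\mathcal B}\zeta^{hs}x_s\Big)\Big(\sum_{s\in\mathcal B}\zeta^{hs}y_s\Big)\Big(\sum_{s\in\mathcal B}\zeta^{-2hs}z_s\Big)=L\sum_{s\in\mathcal B}x_sy_sz_s .$$

Take the tensor product of the two schemes, and then its real part. For $T=I_{K_0}\otimes M_{q^j}$ this gives $R_{[-1,1]}(T)\le4Lr^j$. Also $R_{\mathbb Z}(T)\le K_0r^j$.

Since $L/K_0=2^{o(j)}$, both bounds are below $K_0\,q^{j(\omega_{\mathbb Z}+\delta/2)}$ for some fixed $j$. Theorem 1 then gives

$$R_{\mathbb Z_T}(T^{\otimes i})\le K_0^i\,q^{ij(\omega_{\mathbb Z}+\delta/2)}\qquad\text{for all large }i.$$

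Take the least $i$ with $q^{ij}\ge n$. Then $q^{ij}=O(n)$, and $K_0^i\le n^b$ for a constant $b$. Any $K\ge n^b$ products fit into at most $2K/K_0^i$ copies of $T^{\otimes i}$. The total rank is $O(Kn^{\omega_{\mathbb Z}+\delta/2})$. ∎

## 5 Discussion

Theorem 2 places ternary schemes within 0.0112 of the best known unrestricted exponent, and below every unrestricted bound known before 2026. The scarcity of fast ternary schemes in the current tables therefore does not reflect an asymptotic barrier near 2.8. The ternary condition holds for the fully expanded tensors $U,V,W$. This is stronger than having a program without constants, since any integer constant can be simulated by repeated additions.

The equality $\omega_{\mathbb Z_T}=\omega_{\mathbb Z}$ for a single square product is not proved here, and neither is $\omega_{\mathbb Z_T}\le9/4$. Theorem 1 reduces the first question to one about real coefficients: equality holds exactly when $\omega_{[-1,1]}\le\omega_{\mathbb Z}$.

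The $(c+2)$-for-$c$ packings of [12] approach $9/4$ as $c$ grows, but the present norm estimate does not extend to that limit. Per tensor factor, the logarithm of the norm of the separation step has order $(\log c)/c$. The allowance corresponding to (7) has order only $1/c$. A separation step with a smaller norm is thus a natural next target.

The schemes come from several nested tensor powers and are far too large to implement. They give no new rank or addition count for 3×3 matrices. Theorem 1 also leaves room for a gap between integer and ternary rank in any fixed format.

## 6 Conclusion

Coefficients from $\{-1,0,1\}$ suffice for square matrix multiplication in rank $O(n^{2.2612})$. They attain the optimal exponent 2 for inner dimension up to $n^{0.422}$, and they approach the integer exponent for sufficiently large batches. All three results rely on the same principle, which combines an integer scheme with large coefficients and a real scheme with small coefficients into ternary schemes for high tensor powers. The main open problem is whether the ternary restriction changes the exponent of a single square product at all.

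## Appendix A. Verification of the Constants

The proofs use the following values.

| quantity | value | bound used |
|---|---|---|
| $\rho$ | $1.6861406\ldots$ | $\rho<2$ |
| $\rho^4$ | $8.0830\ldots$ | $\rho^4>8$, that is, $4\log\rho>3$ |
| $3\log\rho$ | $2.26117\ldots$ | below $2.2612$ |
| $\kappa=18+\frac{21}2\rho$ | $35.7044\ldots$ | $\kappa>16+10\rho$ |
| $4\rho^2/(\kappa\log\rho)$ | $0.4225\ldots$ | above $0.422$ |

The closed forms of the column sums in Theorem 3 follow from $\rho^2=2+\rho/2$ and $\beta^2=3+5\rho/2$.

For the last column of the second table in that proof, suppose that $(m,m')/4t\to(\mu,\mu')$, and put $\lambda=3\mu+\mu'$. Stirling's formula gives the limit

$$\lambda\log(\lambda/2)-3\mu\log\mu-\mu'\log\mu' .$$

- For $\mu=\mu'=\rho^2/2$, it equals $2\rho^2$.
- For $(\mu,\mu')=(1,\beta)$, one has $\lambda=2\rho^2$, and it equals $4\rho^2\log\rho-\beta\log\beta$.
- For $(\mu,\mu')=(\beta^2,\beta)$, one has $\lambda=2\rho\beta^2$, and it equals $\lambda\log\rho+(2\lambda-6\beta^2-\beta)\log\beta=2\rho\beta^2\log\rho+\beta\log\beta$.
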